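# On Computing Total Variation Distance between Markov Logic Networks with Hidden Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2026) proved that the total variation (TV) distance between two fixed two-variable Markov Logic Networks (MLNs) can be computed in time polynomial in the domain size. Their theorem assumes that every predicate is observed. We determine the complexity of the problem when some predicates are hidden. We construct two fixed stochastic block models whose exact TV distance, as a function of the number of vertices, is complete for $\#\mathsf{P}_1^{\#\mathsf{P}}$, the class of unary counting problems with a $\#\mathsf{P}$ oracle. For comparison, model counting for any fixed first-order sentence lies in $\#\mathsf{P}_1$. Block models are quantifier-free two-variable MLNs whose hidden predicates are unary. Nevertheless, the TV distance between any two rational MLNs, with any number of variables and hidden predicates, reduces to the distance between these two. Hence lifted inference and efficient sampling do not make TV distance liftable, unless $\#\mathsf{P}_1^{\#\mathsf{P}}\subseteq\mathsf{FP}$. In contrast, equality testing remains liftable for two-variable MLNs, and the distance between fixed block models can be approximated efficiently.

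**Keywords:** TV Distance, Markov Logic Networks, Lifted Inference, Stochastic Block Models, Counting Complexity

## 1. Introduction

The total variation (TV) distance between two distributions determines the smallest error with which a classifier can tell them apart. Computing it exactly is $\#\mathsf{P}$-complete even for product distributions (Bhattacharyya et al., 2023). Xiong et al. (2026) showed that symmetry can remove this obstacle. For two fixed Markov Logic Networks (MLNs) (Richardson and Domingos, 2006) with two logical variables, the distance is *domain-liftable*, that is, computable in time polynomial in the domain size. With three variables it can be $\#\mathsf{P}_1$-hard. They used their algorithm to compute the Bayes error of a benchmark in which a classifier receives a random graph together with the colors of its vertices.

In many relational models the colors are not observed. The standard example is the stochastic block model (SBM) (Holland et al., 1983), in which edges depend on hidden communities. An SBM is a two-variable MLN, it is trivial to sample, and hiding its colors does not change the partition function or the probability of any query about the graph. This raises the question: *Does TV distance remain liftable when predicates are hidden, and if not, how hard does it become?*

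We answer both parts. There are two fixed SBMs, with rational parameters and all edge probabilities strictly between 0 and 1, whose TV distance on $n$ vertices is complete for $\#\mathsf{P}_1^{\#\mathsf{P}}$ (Theorem 7). The only input is $n$, in unary. This class lies one level of counting above $\#\mathsf{P}_1$, which contains model counting for every first-order sentence. It also bounds the complexity of TV distance for all rational MLNs with hidden predicates (Theorem 4). Thus the boundary between two and three variables disappears once unary predicates may be hidden.

The difficulty is that the distance sums over all graphs, and each graph has positive probability. A reduction has no evidence to set, no parameters to vary, and no hard rule with which to exclude unwanted graphs. We overcome this by using two absolute values on the rationals. The real sizes of the parameters decide which model gives a graph the higher probability. We arrange that, on sparse graphs, this comparison checks an encoding and then solves a counting problem. The divisibility of the parameters by a prime $\ell$ decides which graphs affect the distance modulo a large power of $\ell$. We arrange that only sparse graphs do. The two requirements are compatible because rationals of any prescribed $\ell$-adic valuation are dense in the reals.

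## 2. Related Work

The closest work is that of Xiong et al. (2026). Their algorithm groups interpretations by predicate cardinalities and counts each group by weighted first-order model counting (WFOMC). With hidden predicates, the probability of an observation is no longer a function of these cardinalities. WFOMC is liftable for the two-variable fragment $\mathbf{FO}^2$ (Van den Broeck et al., 2014; Beame et al., 2015). It becomes $\#\mathsf{P}_1$-hard with a third variable (Beame et al., 2015), two linear orders (Kuang et al., 2025), or a function symbol (Kuželka, 2026). Our models use none of these extensions.

Hidden variables have been studied when the models are part of the input. Kiefer (2018) proved undecidability and hardness results for the TV distance between hidden Markov models. Feng et al. (2025) showed that relative approximation of the distance between marginals of spin systems is $\#\mathsf{P}$-hard. Mixtures of product distributions admit approximation schemes (Feng et al., 2026; Bhattacharyya et al., 2026). The lower bounds in this line encode the instance in the models, which is impossible when the models are fixed. Hardness of evaluating the probability of a given graph (Bulatov and Grohe, 2005) does not settle our question either, since the squared Euclidean distance is liftable despite it (Proposition 5).

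We use several known devices. These are inclusion–exclusion over homomorphism counts (see Lovász, 2012), the logical characterization of $\#\mathsf{P}$ (Saluja et al., 1995), quadratic penalties for Boolean gates (Rosenberg, 1975), and pseudorandom blow-ups that neutralize unwanted interactions in dense instances (Ailon and Alon, 2007; Charbit et al., 2007). Goldsmith et al. (2000) study unary counting classes with oracles and the consequences of $\#\mathsf{P}_1\subseteq\mathsf{FP}$.

## 3. Background

For distributions $P,Q$ on a finite set,
$$d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\sum_{x:\,P(x)>Q(x)}\big(P(x)-Q(x)\big).$$
Graphs are simple and undirected. We write $[n]=\{1,\dots,n\}$, $e(G)$ for the number of edges of $G$, and $E(u,v)\in\{0,1\}$ for adjacency.

### 3.1. Markov Logic Networks with Hidden Predicates

We use relational first-order logic with equality. An MLN $\Phi$ consists of finitely many hard rules and soft rules $(\alpha,\varpi)$, where $\alpha$ is a formula and $\varpi\in\mathbb R$. An interpretation $I$ that satisfies the hard rules has weight $\prod_{(\alpha,\varpi)}e^{\varpi N(\alpha,I)}$, where $N(\alpha,I)$ counts the true groundings of $\alpha$. Other interpretations have weight zero. We call $\Phi$ *rational* if every factor $e^{\varpi N(\alpha,I)}$ is rational whenever $I$ satisfies the hard rules.

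**Definition 1** *Let the predicates of $\Phi$ be divided into observed and hidden ones. For an interpretation $O$ of the observed predicates on $[n]$, let $w_\Phi(O)$ be the total weight of the interpretations extending $O$. The* observed distribution *is $\Phi_n(O)=w_\Phi(O)/Z_\Phi$, where the partition function $Z_\Phi=\sum_Ow_\Phi(O)$ is assumed to be positive.*

For MLNs with the same observed predicates, put $d_n(\Phi,\Psi)=d_{TV}(\Phi_n,\Psi_n)$. The pair is *domain-liftable for TV distance* if this number can be computed in time polynomial in $n$.

### 3.2. Stochastic Block Models

**Definition 2** *An SBM $P$ consists of a finite set of blocks, positive rational masses $\pi_i$ summing to 1, and rational edge probabilities $W_{ij}=W_{ji}\in(0,1)$. It gives a graph $G$ on $[n]$ the probability*
$$P_n(G)=\sum_{\sigma}\prod_{v}\pi_{\sigma(v)}\prod_{u<v}W_{\sigma(u)\sigma(v)}^{E(u,v)}\big(1-W_{\sigma(u)\sigma(v)}\big)^{1-E(u,v)},\tag{1}$$
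*where $\sigma$ ranges over all labelings of the vertices by blocks.*

**Example 1** *Every SBM is the observed distribution of a rational MLN whose rules are quantifier-free and use two variables. Take an observed predicate $E$ and a hidden unary predicate $C_i$ for each block. The hard rules make $E$ symmetric and irreflexive and give each vertex exactly one color. The rule $C_i(x)$ has weight $\ln\pi_i$. For $i\le j$, the rule $x\ne y\wedge C_i(x)\wedge C_j(y)\wedge E(x,y)$ has weight $\ln W_{ij}$, and its version with $\neg E(x,y)$ has weight $\ln(1-W_{ij})$. Both weights are halved when $i=j$.*

### 3.3. Unary Counting Classes

The class $\#\mathsf{P}_1$ (Valiant, 1979) consists of the functions $f(r)$ that count the accepting paths of a nondeterministic polynomial-time machine on input $1^r$. Giving the machine a $\#\mathsf{P}$ oracle defines $\#\mathsf{P}_1^{\#\mathsf{P}}$. We say that $f$ *reduces* to $g$ if $f(r)$ can be computed from $1^r$ in polynomial time with one query to $g$, whose argument is written in unary. A rational-valued function is *complete* for a class if it reduces to a member of the class and every member reduces to it.

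The class $\#\mathsf{P}_1^{\#\mathsf{P}}$ has a complete member, by the usual universal-machine construction. Let $\langle i,r,t\rangle$ be the iterated Cantor pairing, which is polynomially bounded and at least $\max(i,r,t)$. Map it to the number of accepting paths of length at most $t$ of the $i$-th machine on $1^r$ with oracle $\#\mathrm{SAT}$.

We use two further facts. First, the class $\mathsf{GapP}$ of differences of $\#\mathsf{P}$ functions contains the integer-valued polynomial-time functions and is closed under subtraction and under uniform sums and products of polynomially many terms (Fenner et al., 1994). Second, counting can be expressed in logic.

**Proposition 3 (Saluja et al., 1995)** *For every $\#\mathsf{P}$ function $F$ on finite ordered structures with at least two elements, there is a first-order sentence over a larger relational vocabulary such that $F(A)$ is the number of expansions of $A$ satisfying it.*

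The original statement also counts assignments to free individual variables. These can be replaced by singleton unary relations.

## 4. A Reduction to Counting with an Oracle

We first prove the general upper bound, and then record two tasks that remain easy.

**Theorem 4** *For any two rational MLNs $\Phi,\Psi$ with the same observed predicates, $n\mapsto d_n(\Phi,\Psi)$ reduces to a function in $\#\mathsf{P}_1^{\#\mathsf{P}}$.*

**Proof** For a soft rule $(\alpha,\varpi)$, let $g$ be the greatest common divisor of the values $N(\alpha,I)$ over all finite models of the hard rules. Then $e^{\varpi g}$ is a fixed rational, and every factor of the rule is a power of it. After scaling by a number that depends only on $n$, all weights are therefore polynomial-time computable nonnegative integers. So $w_\Phi,w_\Psi,Z_\Phi,Z_\Psi$ are $\#\mathsf{P}$ functions, and
$$2Z_\Phi Z_\Psi\,d_n(\Phi,\Psi)=\sum_O\big|Z_\Psi w_\Phi(O)-Z_\Phi w_\Psi(O)\big|.$$
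An oracle machine can guess $O$, compute the summand, and branch into that many accepting paths. Thus the right side is in $\#\mathsf{P}_1^{\#\mathsf{P}}$, as is $2Z_\Phi Z_\Psi$. Both have polynomially many bits, so they can be packed into one function of the class. ■

**Proposition 5** *For fixed rational $\mathbf{FO}^2$ MLNs, $\sum_O(\Phi_n(O)-\Psi_n(O))^2$ can be computed in time polynomial in $n$. In particular, one can decide in polynomial time whether $d_n(\Phi,\Psi)=0$.*

**Proof** We use the product construction familiar from automata (Cortes et al., 2007). The sum $\sum_Ow_\Phi(O)w_\Psi(O)$ is the partition function of the MLN obtained by combining the rules of $\Phi$ and $\Psi$ after renaming their hidden predicates apart. This MLN has two variables, so it is liftable. The two sums of squares are treated in the same way. ■

**Proposition 6** *For fixed SBMs $P,Q$, a randomized algorithm approximates $d_n(P,Q)$ within relative error $\varepsilon$, with probability at least $2/3$, in time polynomial in $n$ and $1/\varepsilon$.*

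**Proof** If the distance is not always zero, let $n_0$ be least with $\delta=d_{n_0}(P,Q)>0$, and assume $n\ge n_0$. Disjoint sets of $n_0$ vertices induce independent samples from $P_{n_0}$ or $Q_{n_0}$. Hence $d_n(P,Q)\ge\delta$, and Hoeffding's inequality gives $d_n(P,Q)\ge1-2e^{-\delta^2\lfloor n/n_0\rfloor/2}$. If $n\ge C\log(2/\varepsilon)$ for a suitable constant $C$, output 1. Otherwise (1) has only $\mathrm{poly}(1/\varepsilon)$ summands. Average $\max\{0,1-Q_n(G)/P_n(G)\}$, which has mean $d_n(P,Q)$, over $O((\delta\varepsilon)^{-2})$ samples $G\sim P_n$. ■

## 5. Hardness Results

**Theorem 7** *There are two SBMs $P,Q$, with all edge probabilities in $[1/3,1)$, such that $n\mapsto d_n(P,Q)$ is complete for $\#\mathsf{P}_1^{\#\mathsf{P}}$.*

Section 5.1 turns certain graph statistics into pairs of SBMs. Section 5.2 shows that one such statistic recognizes encodings of any polynomial-time class of structures. Section 5.3 builds the structures that carry the oracle computation, and Section 5.4 completes the proof.

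Throughout, $n$ is sufficiently large and $M=\lfloor\sqrt n\rfloor$. A graph on $[n]$ is *sparse* if it has fewer than $M$ edges. For $S\subseteq[n]$, let $h(S)$ be the number of edges inside $S$ minus the number of non-edges inside $S$. Implicit constants depend only on the fixed construction. We often use that, for constant $C$,
$$\sum_{j\ge0}(Cn)^j\,2^{-\binom j2}=2^{O(\log^2n)}.\tag{2}$$

### 5.1. From Graph Statistics to Block Models

Put $y_v=2^{\deg v}$. *Terms* are built from rational constants, $E(u,v)$, $[u=v]$ and $y_v$ by addition, multiplication, and the *weighted sum* $T\mapsto\sum_vy_vT$. A *test* is a finite sum of weighted sums that has no free variables. For $U\subseteq[n]$, let $T(G,U)$ be the value of a test when all sums range over $U$. Degrees are always taken in the whole graph $G$.

For a prime $\ell$, let $\nu$ be the $\ell$-adic valuation on $\mathbb Q$. We write $x\equiv x'\pmod{\ell^M}$ if $\nu(x-x')\ge M$. Let $B_n$ be the Erdős–Rényi distribution with edge probability $1/3$.

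**Lemma 8** *For any tests $T_1,T_2$, there are SBMs $P,Q$ with edge probabilities in $[1/3,1)$, a rational $c>0$, and a prime $\ell$ with the following properties.*

*(a) Uniformly over sparse graphs $G$,*
$$\frac{P_n(G)-Q_n(G)}{c^nB_n(G)}=T_1(G,[n])+\Big(\frac9{10}\Big)^n\sum_{S\subseteq[n]}2^{h(S)}\,T_2(G,[n]\setminus S)+O\Big(\Big(\frac45\Big)^n\Big).$$

*(b) There are rationals $\Delta_n(e)$, computable in time polynomial in $n$ and satisfying $\nu(\Delta_n(e))=e$ for $1\le e<M$, such that*
$$d_n(P,Q)\equiv\sum_{G\text{ sparse},\ P_n(G)>Q_n(G)}\Delta_n(e(G))\pmod{\ell^M}.$$

**Proof** We describe an edge probability by a *parameter* $a\in(0,1]$, through $W=1-2a/3$. After (1) is divided by $B_n(G)$, a non-edge contributes $\omega_a(0)=a$ and an edge contributes $\omega_a(1)=3-2a$. We call the resulting summand the *relative weight* of the labeling. If $a\ne a'$, then $\omega_a$ and $\omega_{a'}$ form a basis of the functions on $\{0,1\}$.

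*Normal form.* Expand a test, move its sums to the front, and split them according to which variables coincide. This gives a linear combination of sums of the form
$$\sum_{\text{distinct }v_1,\dots,v_p\in U}\varphi\cdot\prod_iy_{v_i}^{j_i},$$
where $p\ge1$, every $j_i\ge1$, and $\varphi$ depends only on the adjacencies among $v_1,\dots,v_p$. Put $\varepsilon_i=3/(2+2^{j_i})\le3/4$, so that $\omega_{\varepsilon_i}(1)=2^{j_i}\varepsilon_i$.

Let $o_i$ be the number of neighbors of $v_i$ outside $\{v_1,\dots,v_p\}$. Absorb the factors $2^{j_i(\deg v_i-o_i)}$ into $\varphi$, and expand $\varphi$ in a product basis. The test becomes a finite sum of *elementary tests*
$$\gamma\sum_{\text{distinct }v_1,\dots,v_p\in U}\ \prod_i2^{j_io_i}\prod_{i<i'}\omega_{a_{ii'}}\big(E(v_i,v_{i'})\big),\tag{3}$$
with $\gamma\in\mathbb Q\setminus\{0\}$ and $a_{ii'}\in\{\varepsilon_i\varepsilon_{i'},\,\varepsilon_i\varepsilon_{i'}/2\}$. We may assume that at least one elementary test occurs, by adding one together with its negative.

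*Components.* Put $\theta_1=c$ and $\theta_2=9c/10$, with $c$ to be chosen. Consider an elementary test (3) of $T_s$, where $s\in\{1,2\}$. Put $\varepsilon=\prod_{i\le p}\varepsilon_i$ and $\mu=\theta_s/\varepsilon$. For every $J\subseteq[p]$, create a *component* consisting of the following new blocks:

- a *background* block $0$ of mass $\mu$;
- if $s=2$, a *dense* block $*$ of mass $\mu$;
- a *probe* block $i$ for each $i\in J$, of mass $|\gamma|\varepsilon^p\mu$ if $i=1$ and of mass $\mu$ otherwise.

The parameters inside the component are
$$a_{00}=a_{0*}=1,\qquad a_{**}=\tfrac12,\qquad a_{0i}=a_{*i}=\varepsilon_i,\qquad a_{ii}=\varepsilon_i^2,$$
and $a_{ii'}$ is as in (3). The component is placed in $P$ if $(-1)^{p-|J|}\gamma>0$, and in $Q$ otherwise.

Choose a prime $\ell>3$ that divides no denominator of these parameters or of the ratios of the masses to $c$. None of these numbers depends on $c$. Rationals of any given valuation are dense in $\mathbb R$, so we can make the following choices in order.

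1. Choose $c>0$ with $\nu(c)=1$, so small that the masses in each model sum to less than 1. The remaining mass, $\pi_P$ or $\pi_Q$, goes to a *filler* block, which forms a component of its own. Then $\nu(\pi_P)=\nu(\pi_Q)=0$, and all other masses have positive valuation.
2. Give the fillers internal edge probabilities $\beta_P,\beta_Q\in(1/3,1)$ with $\nu(\beta_P)=1$ and $\nu(\beta_Q)=2$.
3. Give all pairs of blocks from different components the parameter $\kappa_P$ in $P$ and $\kappa_Q$ in $Q$. Both have valuation 1, they satisfy $0<\kappa_Q<\kappa_P<c/2$, and $\kappa_P$ is smaller than every other parameter of $P$.

This defines $P$ and $Q$. All their masses and probabilities have nonnegative valuation.

*Proof of (a).* Replacing a sparse graph by the empty graph changes each relative weight by a factor $2^{O(M)}$. We may therefore bound error terms on the empty graph.

A labeling that uses several components has at least $n-1$ pairs between components. Since all parameters are at most 1 and the masses sum to 1, these labelings have total relative weight at most $(c/2)^{n-1}$ in each model. The all-filler labeling has relative weight $2^{-\Omega(n^2)}$. Both contributions fit in the error term.

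Now fix an elementary test (3). By inclusion–exclusion, the labelings confined to one of its components contribute, to $(P_n(G)-Q_n(G))/B_n(G)$, the sign of $\gamma$ times the total relative weight of those labelings of the component $J=[p]$ that use every probe.

Suppose that probe $i$ labels exactly one vertex $v_i$ for each $i$. Let $S$ be the set labeled $*$, which is empty if $s=1$. The relative weight is
$$\mu^n|\gamma|\varepsilon^p\cdot2^{h(S)}\cdot\prod_i\varepsilon_i^{\,n-p}2^{j_io_i}\cdot\prod_{i<i'}\omega_{a_{ii'}}\big(E(v_i,v_{i'})\big).$$
Since $\mu^n\varepsilon^n=\theta_s^n$, summing over these labelings and over the elementary tests gives exactly the two main terms of (a).

Suppose instead that $p+q$ vertices carry probes, with $q\ge1$. Put $\varepsilon_0=\varepsilon_*=1$. Every parameter of the component is at most the product of the $\varepsilon$-values of its two blocks. On the empty graph, the product of the pair factors is therefore at most
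$$2^{-\binom{|S|}2}\prod_v\varepsilon_{\sigma(v)}^{\,n-1}.\tag{4}$$
As every probe is used, $\prod_v\varepsilon_{\sigma(v)}\le\varepsilon(3/4)^q$. By (2), these labelings have total relative weight at most
$$\mu^n\,2^{O(\log^2n)}\sum_{q\ge1}(Cn)^{p+q}\big(\varepsilon(3/4)^q\big)^{n-1}\le\theta_s^n\,(3/4)^n\,2^{O(\log^2n)}.$$
After multiplication by $2^{O(M)}$, this is $O(c^n(4/5)^n)$, as required.

*Proof of (b).* Define the *cost* of $U\subseteq[n]$ in $G$ as $|U|+e(G-U)$ plus the number of non-edges between $U$ and its complement. In either model, a summand of (1) has valuation at least the cost of its set of non-filler vertices. There are three cases.

First, let $G$ be sparse. Every nonempty $U$ has cost at least $M$, because either $|U|\ge M$ or at least $n-1-M\ge M$ non-edges leave $U$. Only the all-filler labeling survives modulo $\ell^M$. Thus $P_n(G)-Q_n(G)\equiv\Delta_n(e(G))$, where
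$$\Delta_n(e)=\pi_P^n\beta_P^e(1-\beta_P)^{\binom n2-e}-\pi_Q^n\beta_Q^e(1-\beta_Q)^{\binom n2-e}.$$
The two terms have valuations $e$ and $2e$, so $\nu(\Delta_n(e))=e$ for $e\ge1$.

Second, suppose that every $U$ has cost at least $M$. Then $P_n(G)\equiv Q_n(G)\equiv0$, so $G$ contributes nothing modulo $\ell^M$, whichever probability is larger.

Third, suppose that $G$ is not sparse and some $U$ has cost less than $M$. Then $u=|U|$ satisfies $1\le u<M$. We claim that $Q_n(G)>P_n(G)$, so that $G$ does not occur in the one-sided formula for TV distance.

Put $n'=n-u$, and let $\bar\mu>c$ be the largest background mass. It is the same in both models, since each elementary test places components in both. The bound (4) holds for every labeling confined to one non-filler component. On the empty graph with $n'$ vertices, such a component therefore has total relative weight at most
$$\bar\mu^{n'}\big(1+C(3/4)^{n'-1}\big)^{n'}2^{O(\log^2n)}.$$
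The remaining labelings were bounded in (a). Since $e(G-U)<M$, we get $P_{n'}(G-U)\le\bar\mu^{n'}(2/3)^{\binom{n'}2}2^{O(M)}$. At least $un'-M$ edges leave $U$, and every edge probability of $P$ is at most $1-2\kappa_P/3$. Hence
$$P_n(G)\le\bar\mu^{n'}(2/3)^{\binom{n'}2}(1-2\kappa_P/3)^{un'}\,2^{O(M)}.$$
In $Q$, label $U$ by the filler and all other vertices by one background block of mass $\bar\mu$. This labeling alone gives
$$Q_n(G)\ge\bar\mu^{n'}(2/3)^{\binom{n'}2}(1-2\kappa_Q/3)^{un'}\,2^{-O(M+u^2)}.$$
Since $\kappa_Q<\kappa_P$ and $M+u^2\le2uM=o(un')$, the claim follows. Together, the three cases prove (b). ■

### 5.2. Recognizing Encoded Structures

An *expression* over a relational vocabulary is built from integers and atoms, read as 0 or 1, by addition, multiplication, and unweighted sums over the domain. An *identity* states that an expression vanishes for all values of its free variables.

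Let $\mathcal K$ be a polynomial-time decidable class of structures. Each member has a domain $[m]$ with $m\ge2$, the natural order $<$, and a binary relation $X$ that is the edge relation of a regular graph. Further relations of positive arity are allowed.

**Lemma 9** *Each $A\in\mathcal K$ can be assigned an expansion $A^+$ to a fixed larger vocabulary so that the structures isomorphic to some $A^+$ are exactly the finite structures satisfying a fixed finite set of identities.*

**Proof** Apply Proposition 3 to the characteristic function of $\mathcal K$, and add the requirement that the domain has at least two elements. Members of $\mathcal K$ have exactly one expansion satisfying the resulting sentence $\psi$, and other ordered structures have none.

Quantifier-free formulas are 0/1-valued expressions, so the axioms of a linear order are identities. Write $\psi$ using only existential quantifiers and Boolean connectives, and remove its quantifiers from the inside out. For a subformula $\exists b\,\chi(\bar a,b)$, where $\chi$ is already a 0/1-valued expression, introduce a relation $F$ with the identity
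$$F(\bar a,b)=\chi(\bar a,b)\Big(1-\sum_{b'}[b'<b]\,F(\bar a,b')\Big).$$
By induction along the order, its unique solution marks the least witness, if there is one. Replace the subformula by $\sum_bF(\bar a,b)$. Finally, require the expression obtained for $\psi$ to equal 1. ■

We next encode $A^+$ as a graph. Fix $k\ge3$, at least the maximum arity, so large that each assignment of one bit to every relation symbol can be represented by its own undirected Hamilton cycle on $[k]$. Fix such a representation. The graph $G(A)$ is built as follows.

1. Start with the graph $X$ on the vertices $[m]$, called *elements*.
2. For each $\bar a\in[m]^k$, add a *gadget* of $k$ new vertices $g_1,\dots,g_k$. Join them by the cycle that represents the bits $R(a_1,\dots,a_{\mathrm{arity}(R)})$, where $R$ ranges over the relations of $A^+$.
3. Join $g_i$ to $a_i$ and to $i$ new leaves.
4. Add isolated vertices until there are $n=m^{4k}$ vertices.

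In any graph, call a vertex an *$i$-port* if it has degree $i+3$ with $i\in[k]$, and call it *high* if its degree exceeds $k+3$. In $G(A)$, the $i$-ports are the vertices $g_i$. The high vertices are the elements, and they have a common degree of at least $km^{k-1}$.

A *graph expression* is an expression whose atoms are $E(u,v)$, $[u=v]$, $\mathrm{high}(v)$, and $[\deg v=j]$ for $0\le j\le k+3$. Like a term, it is evaluated in $(G,U)$ with sums over $U$ and degrees in $G$. Put
$$\Gamma(z)=z\prod_{j=0}^{k+3}(z-2^j).$$
Then $\Gamma(y_v)$ is a positive integer if $v$ is high, and zero otherwise.

**Lemma 10** *(a) For every graph expression $\Theta$, there are an integer $b\ge0$ and a term $\Theta'$, with one more free variable $w$, such that $\Theta'=\Gamma(y_w)^b\,\Theta$ in $(G,U)$ whenever $w$ is high and all high vertices of $G$ have the same degree.*

*(b) There is a test $T_1$ such that $T_1(G,[n])=0$ if $G$ has no high vertex or is isomorphic to some $G(A)$ with $A\in\mathcal K$, and $T_1(G,[n])\le-1$ otherwise.*

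**Proof** (a) Put $z=y_w$. Consider the Lagrange basis polynomials in a variable $y$ for the distinct nodes $0,2^0,2^1,\dots,2^{k+3},z$. Their coefficients lie in $\mathbb Q[z,1/\Gamma(z)]$. Those belonging to nonzero nodes are divisible by $y$, and at $y=y_v$ they equal the degree atoms and $\mathrm{high}(v)$. Their sum is divisible by $y$ and equals 1 at every $y_v$. Inserting it turns an unweighted sum into a weighted sum. Make these substitutions throughout $\Theta$ and clear the powers of $\Gamma(z)$.

(b) For a bit assignment $\alpha$, let $\mathrm{Cyc}_\alpha(g_1,\dots,g_k)$ be the 0/1-valued graph expression stating that each $g_i$ is an $i$-port and that these vertices induce the cycle representing $\alpha$. Call such a tuple a gadget. It *belongs to* $\bar a$ if each $g_i$ is adjacent to $a_i$. For a relation $R$ of arity $j$, define
$$R(a_1,\dots,a_j)=\sum_{g_1,\dots,g_k}\ \sum_{\alpha:\,\alpha_R=1}\mathrm{Cyc}_\alpha(\bar g)\prod_{i=1}^kE(g_i,a_{\min(i,j)}).\tag{5}$$
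Each of the following conditions is a finite set of identities of graph expressions. Variables are restricted to a degree class by multiplying by its atom, and counts are expressed by sums.

1. No vertex has degree 2 or 3, and every vertex of degree 1 is adjacent to a port.
2. Every $i$-port has exactly $i$ neighbors of degree 1, has exactly one high neighbor, and lies in exactly one gadget.
3. Exactly one gadget belongs to each $k$-tuple $\bar a$ of high vertices. For every relation $R$ of arity $j$, the $R$-bit of this gadget equals (5).
4. On the high vertices, the relations (5) satisfy the identities of Lemma 9, and $X$ coincides with $E$.
5. $\sum_v1=\big(\sum_v\mathrm{high}(v)\big)^{4k}$.

Every $G(A)$ satisfies these conditions. Conversely, condition 2 accounts for all $i+3$ neighbors of an $i$-port. Conditions 1–3 therefore say that $G$ consists of its high vertices, one gadget with its leaves for each tuple of them, and isolated vertices, and that the gadgets encode the relations (5). Conditions 4 and 5 then give $G\cong G(A)$ for some $A\in\mathcal K$.

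Now take the term $\Gamma(y_v)\Gamma(y_w)(y_v-y_w)$, and the term $\Gamma(y_w)\Theta'$ for each identity $\Theta=0$ above. If there is no high vertex, they all vanish identically. Otherwise, by (a), they all vanish identically exactly when the high degrees agree and conditions 1–5 hold. Square each term, bind its free variables by weighted sums, and add the results. Multiplying by a negative integer that clears the denominators gives $T_1$. ■

### 5.3. Encoding the Oracle in a Dense Subgraph

We first express the oracle's work through the maximizers of a quadratic form. We then turn those maximizers into the sets that dominate $\sum_S2^{h(S)}$.

**Lemma 11** *Let $f\in\#\mathsf{P}_1^{\#\mathsf{P}}$. There are a polynomial $\rho$, a strictly increasing polynomial $K=K(r)\ge\rho(r)+2$, and a polynomial-time algorithm that maps $1^r$ and $x\in\{0,1\}^{\rho(r)}$ to integers $J_{ij}$, $1\le i<j\le K$, with $|J_{ij}|\le32K$ and the following property. Let $\mathcal S\subseteq\{\pm1\}^K$ be the set of maximizers of $\mathcal E(s)=\sum_{i<j}J_{ij}s_is_j$. Then*
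$$g(r,x):=\sum_{s\in\mathcal S}s_1s_K\ne0,\qquad\text{and}\qquad f(r)=|\{x:g(r,x)>0\}|.$$

**Proof** Take a clocked oracle machine for $f$. Let $x$ encode, with canonical padding, a computation path together with guessed oracle answers. Let $D(r,x)=1$ if $x$ is malformed or the simulated path rejects. Otherwise let $D(r,x)$ be the sum of the squared differences between the guessed and the true answers. Then $D\in\mathsf{GapP}$, and $f(r)$ counts the strings $x$ with $D(r,x)=0$.

Write $1-2D=F_0-F_1$, where $F_0,F_1\in\#\mathsf{P}$ have witnesses of a common length. Build a circuit which, on input $(b,w,b')$, outputs the bit $b$ if $w$ is a witness for $F_b(1^r,x)$, and outputs the bit $b'$ otherwise. The sum of $(-1)^{\mathrm{output}}$ over all inputs is $2(1-2D)$. Use AND, NOT and constant gates, and pad with constants so that there are exactly $K-1$ wires $z_1,\dots,z_{K-1}$, where $z_1$ is the output.

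Give a gate $c=a\wedge b$ the penalty $ab-2ac-2bc+3c$, a gate $c=\neg a$ the penalty $1-a-c+2ac$, and a wire $c$ with constant value 0 or 1 the penalty $c$ or $1-c$, respectively. On Boolean values, each penalty is nonnegative and vanishes exactly when the gate is correct. The absolute values of its coefficients sum to at most 8.

Substitute $z_i=(1-s_is_K)/2$. Four times the total penalty becomes a constant minus $\mathcal E(s)$, with integer coefficients $|J_{ij}|\le32K$. Each circuit input gives exactly two maximizers, and $s_1s_K=(-1)^{z_1}$. Hence $g=4(1-2D)$, which is nonzero and is positive exactly when $D=0$. ■

Let $L$ be the least power of two with $L\ge2^{12}K^2$. Put $t=L^2$, $m=2Kt$, and $\lambda=64KL$. Let $H$ be the Kronecker product of the Sylvester–Hadamard matrix of order $t/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This $t\times t$ sign matrix has zero row and column sums and operator norm $\sqrt{2t}$.

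For $i<j$, obtain $H_{ij}$ from $H$ by flipping the first $L|J_{ij}|$ entries whose sign is opposite to that of $J_{ij}$. Its entries sum to $2LJ_{ij}$. Its row and column sums have absolute value at most $\lambda$, and its norm is at most $2\lambda$. Put $H_{ji}=H_{ij}^{\top}$, and let $H_{ii}$ be the all-ones matrix.

The graph $X_{r,x}$ has vertex set $V=[K]\times\{\pm1\}\times[t]$. Distinct vertices $(i,\eta,u)$ and $(j,\eta',u')$ are adjacent when $\eta\eta'H_{ij}(u,u')=1$. For each $(j,u')$ exactly one sign $\eta'$ satisfies this equation, so the graph is regular of degree $Kt-1$. For $s\in\{\pm1\}^K$, put
$$S_s=\{(i,s_i,u):i\in[K],\ u\in[t]\}.$$
We call $S_s$ *optimal* if $s\in\mathcal S$.

**Lemma 12** *Fix $k$. Let $G$ have $n=m^{4k}$ vertices and contain $X_{r,x}$ as an induced subgraph, and suppose that all vertices outside $V$ have degree at most $k+3$. For large $r$, the optimal sets have a common value $h(S)=h^*\ge0$, and*
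$$\sum_{S\subseteq[n]\text{ not optimal}}2^{h(S)}\le2^{h^*-L/2}.$$

**Proof** First let $S\subseteq V$, and put $\xi_i(u)=[(i,1,u)\in S]-[(i,-1,u)\in S]$. The definition of adjacency gives
$$2h(S)+|S|=\sum_{i,j}\xi_i^\top H_{ij}\xi_j.\tag{6}$$
In particular, $h(S_s)=K\binom t2+2L\,\mathcal E(s)$. So the optimal sets have a common value $h^*$, and $h(S_s)\le h^*-2L$ for $s\notin\mathcal S$.

For general $S\subseteq V$, choose signs $s_i$ with $s_i\sum_u\xi_i(u)\ge0$. Write $\xi_i=s_i(\mathbf 1-\delta_i)$, where $\delta_i\in\{0,1,2\}^t$, and put $D_i=\|\delta_i\|_1$. Then $D_i\le t$ and $\|\delta_i\|_2^2\le2D_i$, and $D=\sum_iD_i$ equals $|S\triangle S_s|$.

Compare (6) for $S$ and for $S_s$. The $i$-th diagonal term is $(t-D_i)^2\le t^2-tD_i$. An off-diagonal term changes by at most
$$\lambda(D_i+D_j)+2\lambda\sqrt{4D_iD_j}\le3\lambda(D_i+D_j).$$
These changes total at most $6\lambda KD\le tD/8$. Since $|S|\ge|S_s|-D$, we obtain
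$$h(S)\le h(S_s)-tD/4.$$
Taking $S=\emptyset$ shows that $h^*\ge0$. The non-optimal subsets of $V$ contribute at most
$$2^{h^*+K}\Big(2^{-2L}+\sum_{D\ge1}m^D2^{-tD/4}\Big)\le2^{h^*-L}.$$

Adding $j$ vertices from outside $V$ to a set $S\subseteq V$ increases $h$ by at most $2(k+3)j-j|S|-\binom j2$. By (2), allowing all such additions multiplies the last bound by at most $2^{O(\log^2n)}$. This factor is $2^{o(L)}$, because $n=L^{O(1)}$. Likewise, nonempty additions to optimal sets contribute at most $2^{h^*+K-Kt+o(L)}$. The lemma follows. ■

### 5.4. Completing the Reduction

**Proof of Theorem 7** The upper bound follows from Example 1 and Theorem 4. For hardness, let $f$ be a complete member of $\#\mathsf{P}_1^{\#\mathsf{P}}$ and apply Section 5.3 to it.

*The models.* Identify $V$ with $[m]$ lexicographically. Let $A_{r,x}$ be the ordered structure with the edge relation of $X_{r,x}$, a unary relation recording $x$ on the first $\rho(r)$ elements, and four singleton relations $R_i^{\pm}=\{(i,\pm1,1)\}$ for $i\in\{1,K\}$. Since $m=m(r)$ is strictly increasing, $r$ and $x$ can be read from the structure. Thus the class $\mathcal K$ of all $A_{r,x}$ is decidable in polynomial time. Let $k$ and $T_1$ be given by Section 5.2 for this class.

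Using (5) for the singleton relations, define the graph expression
$$\Theta=\prod_{i\in\{1,K\}}\ \sum_a\mathrm{high}(a)\big(R_i^-(a)-R_i^+(a)\big).$$
In $G(A_{r,x})$, the complement of $S_s$ contains all ports and contains $(i,-s_i,1)$, but not $(i,s_i,1)$. Hence $\Theta(G,[n]\setminus S_s)=s_1s_K$. Take $b$ and $\Theta'$ from Lemma 10(a), and put
$$T_2=\sum_w\Gamma(y_w)\,\Theta'(w)-\sum_vy_v.$$
This is a test, because $\Gamma(y)$ is divisible by $y$. Let $P,Q,\ell$ be given by Lemma 8 for $T_1,T_2$. They do not depend on $r$.

*The sign on sparse graphs.* Let $r$ be large and $n=m(r)^{4k}$, so that $M=m^{2k}$. We claim that a sparse graph $G$ on $[n]$ satisfies
$$P_n(G)>Q_n(G)\iff G\cong G(A_{r,x})\text{ for some }x\text{ with }g(r,x)>0.\tag{7}$$
Write $Y(G)=\sum_S2^{h(S)}T_2(G,[n]\setminus S)$. By Lemma 10(b), there are three cases.

Suppose that $T_1(G,[n])\le-1$. In a sparse graph, $y_v\le2^M$ and $h(S)\le2M-\binom{|S|}2$. So $|Y(G)|\le2^{O(M)}$ by (2), and Lemma 8(a) gives $P_n(G)<Q_n(G)$.

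Suppose that $G$ has no high vertex. Then $T_1(G,[n])=0$ and $T_2(G,U)=-\sum_{v\in U}y_v$. Hence $Y(G)\le-n$, and again $P_n(G)<Q_n(G)$.

Finally, suppose that $G\cong G(A_{r,x})$. Let $z\ge2^{m^2}$ be the common value of $y_v$ at its high vertices. For every $U$,
$$T_2(G,U)=\Gamma(z)^{b+1}\,|U\cap V|\,\Theta(G,U)-\sum_{v\in U}y_v.$$
Here $|\Theta(G,U)|\le n^{O(1)}$, the last sum is at most $nz$, and $\Gamma(z)\ge z(z-1)$. The complement of an optimal set has $Kt$ vertices in $V$. Lemma 12 therefore gives
$$\frac{Y(G)}{2^{h^*}\Gamma(z)^{b+1}}=Kt\,g(r,x)+O\big(n^{O(1)}2^{-L/2}\big)+O\Big(\frac{2^Kn}{z-1}\Big)=Kt\,g(r,x)+o(1).$$
As $g(r,x)$ is a nonzero integer, $Y(G)$ has its sign and $|Y(G)|\ge1$. Since $T_1(G,[n])=0$, Lemma 8(a) proves (7).

*Extracting the count.* For fixed $r$, the graphs $G(A_{r,x})$ are pairwise non-isomorphic. They have a common number $e_r=O(m^k)$ of edges, so they are sparse. They also have a common number $m'=O(m^k)$ of non-isolated vertices.

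An automorphism of such a graph preserves degrees, and hence the encoded linear order. It thus fixes every element and every port. It can permute only the leaves at each port and the isolated vertices. Each graph therefore has exactly
$$\Lambda=\frac{n!}{(n-m')!\,\big(\prod_{i=1}^ki!\big)^{m^k}}\le n^{m'}$$
labeled copies on $[n]$. By Lemma 8(b), Lemma 11 and (7),
$$d_n(P,Q)\equiv f(r)\,\Lambda\,\Delta_n(e_r)\pmod{\ell^M}.$$
The factor $\Lambda\Delta_n(e_r)$ is computable in polynomial time. Its valuation is at most $m'\log_2n+e_r$, which is at most $M/2$ for large $r$. Consequently,
$$f(r)\equiv\frac{d_n(P,Q)}{\Lambda\,\Delta_n(e_r)}\pmod{\ell^{\lfloor M/2\rfloor}}.$$
Since $0\le f(r)\le2^{\rho(r)}\le2^m<\ell^{\lfloor M/2\rfloor}$, this residue determines $f(r)$. So one query and polynomial-time arithmetic compute $f(r)$. The finitely many small values of $r$ are stored in a table. ■

Theorems 4 and 7 immediately give the following.

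**Corollary 13** *Let $P,Q$ be the SBMs of Theorem 7.*

*(a) The TV distance between any two fixed rational MLNs with the same observed predicates reduces to $n\mapsto d_n(P,Q)$.*

*(b) The pair $(P,Q)$ is domain-liftable for TV distance if and only if $\#\mathsf{P}_1^{\#\mathsf{P}}\subseteq\mathsf{FP}$. In particular, it is not liftable if $\#\mathsf{P}_1\not\subseteq\mathsf{FP}$.*

*(c) Unless $\#\mathsf{P}_1^{\#\mathsf{P}}\subseteq\mathsf{FP}^{\#\mathsf{P}_1}$, it is not liftable even with an oracle for the partition function of any fixed rational MLN.*

With an existential rule and a hidden binary predicate, one of the two distributions can be taken to be uniform.

**Corollary 14** *There is a rational $\mathbf{FO}^2$ MLN, with a graph as its observed part, whose TV distance from the uniform distribution on graphs is complete for $\#\mathsf{P}_1^{\#\mathsf{P}}$.*

**Proof** Follow Example 1 with the blocks of both $P$ and $Q$, and add a hidden symmetric irreflexive relation $F$. Require that either all vertices use blocks of $P$ and $F$ is empty, or all vertices use blocks of $Q$ and $F$ is nonempty. This is an $\mathbf{FO}^2$ condition. A pair whose factor in (1) is $q$ now receives weight $q$ if it is outside $F$, and $1-q$ if it is in $F$.

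For a fixed labeling, the product of the pair weights sums to 1 over all $F$. The observed weight of $G$ is therefore $P_n(G)+1-Q_n(G)$. The partition function is $2^{\binom n2}$, and the distance from the uniform distribution is $2^{-\binom n2}d_n(P,Q)$. ■

## 6. Conclusion

Exact TV distance between fixed MLNs with hidden predicates has worst-case complexity $\#\mathsf{P}_1^{\#\mathsf{P}}$, and a single pair of stochastic block models attains it. Full observation is thus essential to the tractability theorem of Xiong et al. (2026), unless $\#\mathsf{P}_1^{\#\mathsf{P}}\subseteq\mathsf{FP}$. The same completeness holds for the exact Bayes error $(1-d_n(P,Q))/2$ of the associated graph classification task.

The result concerns exact values, and Proposition 6 shows that this restriction is necessary for block models. The number of blocks is a large constant that we have not tried to reduce. We do not know whether hardness already occurs with two blocks, or between an SBM and an Erdős–Rényi graph. It also remains open whether every pair of two-variable MLNs with hidden predicates admits a polynomial-time approximation scheme.
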